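# Optimizing a Queueing Network Takes Fewer Samples than Evaluating It: Minimax Rates for Augmented Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many real samples are needed to learn to control a queueing network whose arrivals and service conditions are observed and unaffected by the controller. Such a network is a mixed system, so each real sample can be replayed at every queue length. With $n$ real samples and effective horizon $H$, the simulation lemma bounds the per-slot optimality gap by $\mathcal O(H/\sqrt n)$, and costs cannot be estimated more accurately. We prove that the policy learned from fully augmented samples is polynomially better. Its gap is $\mathcal O(\sqrt{H/n}+H^{3/2}/n)$ when schedules can share a time slot, and $\tilde{\mathcal O}(H^{3/4}/\sqrt n+H^{3/2}/n)$ for arbitrary schedule sets. Both rates are minimax optimal in $(H,n)$ for $n\ge H$, the second up to a logarithm. They hold for any number of queues and at any load, with no margin, curvature, completeness or stability assumption. They fail when actions affect the stochastic states. For the average cost with i.i.d. inputs and capacity slack $\delta$, we show that $\tilde{\mathcal O}(\delta^{-3})$ samples give a stable policy whose mean backlog is within a constant of the optimum.

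## 1 Introduction

Reinforcement learning (RL) can find queueing policies that outperform classical scheduling rules (Dai and Gluzman, 2022), but it needs a great deal of data. Wei, Liu, Wang and Ying (2023) proposed a remedy. They view a network as a *mixed system*, with stochastic states (arrivals and channels) and pseudo-stochastic states (queue lengths) that follow a known recursion. Their augmented sample generator replays each observed transition at other queue lengths. With $m$ virtual samples per real sample, they bound the optimality gap of Fitted Q Iteration (FQI) by $\tilde{\mathcal O}(\sqrt{1/n}+\sqrt{1/m})$.

That bound grows with the number of typical queue-length vectors, and it assumes that every policy met during training keeps the queues typical. It therefore leaves open how much real data is needed when the horizon is long or the load is close to capacity.

There is a natural guess. Let $H=1/(1-\gamma)$ be the effective horizon. An error of $n^{-1/2}$ in an arrival rate moves a busy queue by $Hn^{-1/2}$ packets. Thus *evaluating* the mean backlog to accuracy $\epsilon$ takes order $H^2/\epsilon^2$ samples, even for one queue with Bernoulli arrivals and no service. The simulation lemma (Kearns and Singh, 2002) gives the same count for *optimizing* it.

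We show that optimizing is polynomially cheaper. The analysis rests on two observations.

- **The optimal cost is almost convex in the input distribution.** Along an optimal trajectory, the marginal cost of a packet behaves like a bounded submartingale, so it moves a total distance of only $\mathcal O(\sqrt H)$. Any failure of convexity can be charged to this movement.
- **The cost of a fixed policy is smooth in the input distribution.** This smooth function touches the optimal cost from above at the estimated distribution. Since the optimal cost is almost convex, the two have almost the same slope there. The leading estimation error cancels from the optimality gap.

Table 1 summarizes the resulting rates.

**Table 1.** Minimax per-slot optimality gap for $n\ge H$. The network size and mixing time are fixed, and $\epsilon\le c\sqrt H$.

| System | Optimality gap | Samples for gap $\epsilon$ |
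|---|---|---|
| Exogenous inputs, time sharing | $\Theta(\sqrt{H/n}+H^{3/2}/n)$ | $\Theta(H/\epsilon^2+H^{3/2}/\epsilon)$ |
| Exogenous inputs, arbitrary schedules | $\tilde\Theta(H^{3/4}/\sqrt n+H^{3/2}/n)$ | $\tilde\Theta(H^{3/2}/\epsilon^2+H^{3/2}/\epsilon)$ |
| Actions affect the stochastic states | $\Omega(H/\sqrt n)$ | $\Omega(H^2/\epsilon^2)$ |

Wei et al. stress that mixed systems are more general than MDPs with exogenous inputs. The table shows that, for queues, this distinction changes the exponent of the sample complexity.

### 1.1 Related Work

**Augmented samples and exogenous inputs:** Replaying a sample at other buffer levels also appears as "virtual experience" in Mastronarde and van der Schaar (2011). Sinclair et al. (2023), Wan et al. (2024) and Maran et al. (2026) study learning with exogenous inputs. For i.i.d. inputs, known dynamics and rewards in $[0,1]$, Pla et al. (2026) obtain the minimax complexity $\tilde\Theta(H^3/\epsilon^2)$. In per-slot units and with costs of range $B$, this is $HB^2/\epsilon^2$. A critically loaded queue has $B\gtrsim\sqrt H$, which again gives at least $H^2/\epsilon^2$. Their bound, unlike ours, is free of the number of stochastic states.

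**Plug-in estimation:** Shapiro and Cheng (2021) and Milz and Shapiro (2025) prove central limit theorems for plug-in optimal values. Fan and Glynn (2026) develop an efficiency theory for uncontrolled chains with a known recursion. These results describe the first-order error in the value, which is the error that cancels in our analysis.

**Fast rates:** Gaps quadratic in the estimation error are known for linear-quadratic control (Mania et al., 2019). Fast rates also hold under stability and curvature conditions (Duan and Wainwright, 2024), and under growth and margin conditions (Wang et al., 2026). We impose none of these. Our value functions may be piecewise linear, and actions may be exactly tied.

**Queueing control:** Liu et al. (2020) and Murthy et al. (2024) give RL guarantees on unbounded state spaces using Lyapunov conditions. Stolyar (2004) shows that MaxWeight minimizes workload in heavy traffic when there is a single pooled bottleneck. We compare with the exact optimum and allow any number of bottlenecks.

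**Techniques:** Martingale dual variables go back to Rockafellar and Wets (1976). The square-root bound on the variation of a bounded martingale is familiar from repeated games (Aumann and Maschler, 1995). It is classical that a convex semiconcave function has a Lipschitz gradient (Cannarsa and Sinestrari, 2004). Our rounding step adapts the walk of Alweiss, Liu and Sawhney (2021). The average-cost proof uses the drift method of Hajek (1982) and the dyadic decomposition of Peligrad and Utev (2005). To our knowledge, the approximate convexity in Lemma A.3 and the rates derived from it are new.

## 2 Mixed Systems and Queueing Models

The stochastic state $S_t$ is a Markov chain on a finite set $\mathcal S$ with unknown kernel $P$. The pseudo-stochastic state is a queue-length vector $X_t\in\mathbb R_+^d$. After observing $S_t$, the controller chooses a schedule, which we identify with its net increment:
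$$
X_{t+1}=(X_t+v_t)^+,\qquad v_t\in K_t(S_t). \tag{1}
$$
Each $K_t(s)$ is a known, nonempty, compact subset of the Euclidean unit ball. We say that the system has *time sharing* if these sets are convex. The known cost $R_t:\mathbb R^d\to\mathbb R$ is convex, vanishes at $0$, and has subgradients in $[0,1]^d$. The main example is the total backlog $R_t(x)=\sum_ix(i)$.

Fix $\gamma\in[1/2,1)$ and an arbitrary initial state $(s_0,x_0)$. A policy may be randomized and history dependent. Its per-slot cost and the optimal cost are
$$
J_P(\pi)=(1-\gamma)\,\mathbb E_P^\pi\sum_{t\ge0}\gamma^tR_t(X_t),\qquad J_P^*=\inf_\pi J_P(\pi).
$$
For any kernel $Q$, the optimal value functions are the limits of value iteration and satisfy
$$
\begin{aligned}
V_t(s,x)&=(1-\gamma)R_t(x)+\gamma\min_{v\in K_t(s)}W_t(s,x+v),\\
W_t(s,y)&=\sum_uQ(u|s)V_{t+1}(u,y^+).
\end{aligned}\tag{2}
$$
We write $\pi_Q$ for a greedy policy with any fixed tie-breaking rule.

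**Assumption 1 (Mixing).** The kernel $P$ is *$\tau$-mixing* for some $\tau\ge1$. That is, there is a function $\omega:\mathcal S^2\to[0,\tau]$, zero on the diagonal, such that for all $s\ne s'$ some coupling $(U,U')$ of $P(\cdot|s)$ and $P(\cdot|s')$ has
$$\mathbb E\,\omega(U,U')\le\omega(s,s')-1.$$

For i.i.d. inputs, $\tau=1$. Every irreducible aperiodic chain satisfies the assumption, with $\omega$ the expected meeting time of two independent copies. The algorithm does not need to know $\tau$.

### 2.1 Example: Downlink and Criss-Cross Networks

In a wireless downlink, the stochastic state $s=(\Lambda,O)$ lists the arrivals and channel rates of $d$ users. Serving user $i$ gives the increment $\Lambda-O(i)e_i$. For bounded arrivals and rates, this is (1) after a change of units. Switches and wireless networks with interference constraints have the same form.

Increments may also move jobs between queues. Consider the uniformized criss-cross network in which both classes at the first server have the same service rate. A potential completion at that server offers the increments $\{e_2-e_1,-e_3,0\}$, again up to a change of units. Serving an empty queue is never better than the increment $0$, so allowing it does not change the optimum.

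## 3 Sample Efficient Algorithms for Queueing Networks

### 3.1 Batch FQI with Full Augmentation

We study the algorithm of Wei et al. with unlimited virtual samples. Since $P$ does not depend on the action, we augment the action as well.

> **Algorithm 1: Batch FQI with full augmentation**
>
> 1. For each observed transition $s\to s'$, and all $t$, $x$ and $v\in K_t(s)$, form the virtual transition $(s,x)\to(s',(x+v)^+)$.
> 2. Run tabular FQI on these transitions until convergence.
> 3. Output the greedy policy.

The least-squares fit at $(t,s,x,v)$ is the mean of its targets. Hence Algorithm 1 outputs $\pi_{\hat P}$, where $\hat P$ is the empirical kernel and rows without data are filled arbitrarily.

We measure the error of a kernel by the Hellinger distance
$$
\eta(P,Q)=\max_s\Big(\sum_u\big(\sqrt{P(u|s)}-\sqrt{Q(u|s)}\big)^2\Big)^{1/2}.
$$
In each of the following cases, $\mathbb E\,\eta(P,\hat P)^2\le k/n$.

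- **Markov inputs.** If the $n$ transitions are independent with starting states drawn from $\mu$, take $k=2|\mathcal S|\sum_s\mu(s)^{-1}$.
- **I.i.d. inputs.** If all samples are pooled, take $k=|\mathcal S|$.
- **Independent users.** Suppose each i.i.d. input has $d$ independent components with at most $B$ values each. If components of different samples are also recombined, take $k=dB$.

Indeed, the squared distance is at most the $\chi^2$ divergence, whose mean is at most $(|\mathcal S|-1)/N$ for an empirical distribution of $N$ samples. A row with $N\ge0$ samples therefore contributes at most $2|\mathcal S|/(N+1)$, and $\mathbb E[1/(N+1)]\le1/(n\mu(s))$. The last case uses subadditivity of the squared distance over products.

### 3.2 Guarantee and Analysis

Our main result holds for every estimate $Q$, however it was obtained.

**Theorem 1.** *Let $P$ be $\tau$-mixing, let $Q$ be any kernel, and put $\eta=\eta(P,Q)$. There is an absolute constant $C$ such that*
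$$
J_P(\pi_Q)-J_P^*\le Cd\tau^{5/2}\Big(\log(2dH)\,H^{3/4}\eta+H^{3/2}\eta^2\Big). \tag{3}
$$
*With time sharing,*
$$
J_P(\pi_Q)-J_P^*\le C\sqrt d\,\tau^{5/2}\Big(\sqrt H\,\eta+H^{3/2}\eta^2\Big). \tag{4}
$$
*In particular, the expected gap of Algorithm 1 obeys these bounds with $\eta=\sqrt{k/n}$.*

The theorem requires no coverage of the queue lengths. The network may be underloaded, critically loaded or overloaded. For a downlink with independent users, the number of real samples is polynomial in the number of users.

**Proof Outline:**

1. We expand $J_P(\pi_Q)$ linearly in $P-Q$, with remainder $\mathcal O(H^{3/2}\eta^2)$.
2. Under time sharing, we construct a dual process with bounded quadratic variation. Applying it to a coupled system driven by $P$ gives a linear lower bound on $J_P^*$, with leading error $\mathcal O(\sqrt H\eta)$.
3. Online rounding extends that lower bound to arbitrary schedules at a logarithmic additive cost.
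4. We extend a segment through $Q$ in both directions and compare the two linear approximations at its ends. Optimizing its length gives (3) and (4).

### 3.3 Extension to the Average Cost in Heavy Traffic

Suppose now that the inputs are i.i.d., the sets $K(s)$ do not depend on $t$, and the cost is the total backlog. We say that $P$ has *slack* $\delta\in(0,1]$ if there are $v^\circ(s)\in\operatorname{conv}K(s)$ with
$$\sum_sP(s)v^\circ(s)\le-\delta\mathbf 1.$$
Let $\rho_P$ be the optimal long-run average cost. In this subsection, $\pi_Q$ is greedy for a vanishing-discount limit of the relative value functions under $Q$. Appendix B shows that such a limit exists.

**Theorem 2.** *Assume time sharing and slack $\delta$. There are $c,C>0$, depending only on $d$, such that if $\eta=\eta(P,Q)\le c\delta$, then from every initial state*
$$
\limsup_{T\to\infty}\frac1T\,\mathbb E_P^{\pi_Q}\sum_{t<T}\|X_t\|_1\le\rho_P+C\log^2(2/\delta)\Big(\frac\eta\delta+\frac{\eta^2}{\delta^3}\Big).
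$$
*If instead each $K(s)$ has at most $A$ elements, planning with time sharing and rounding online adds at most $4d|\mathcal S|A$ to this bound.*

In particular, the learned policy is stable. The backlog in heavy traffic is typically of order $1/\delta$. With time sharing, Theorem 2 gives a gap of $\epsilon/\delta$, with probability $0.99$, from
$$
n=\tilde{\mathcal O}\Big(\frac{k}{\epsilon\delta^2}+\frac k{\epsilon^2}\Big)
$$
samples, for any $\epsilon\le1$. Estimating the mean length of one queue to that accuracy takes order $1/(\epsilon^2\delta^2)$ samples (cf. Whitt, 1989). At an accuracy of one packet, the comparison is $\delta^{-3}$ against $\delta^{-4}$.

## 4 Lower Bounds

The next theorem applies to every learner, including those that keep learning while they control the system.

**Theorem 3.** *There are absolute constants $c,H_0>0$ with the following property. Let $n\ge H\ge H_0$. In each case below, there are a system and two kernels on at most three stochastic states such that every learner with $n$ real samples has at least the stated expected gap under one of the kernels.*

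*(a) A time-invariant two-user downlink with i.i.d. inputs and total backlog cost, with or without time sharing: $c(\sqrt{H/n}+H^{3/2}/n)$.*

*(b) A time-varying system with four queues, i.i.d. inputs and at most two schedules per slot: $cH^{3/4}/\sqrt n$.*

*(c) A single queue in which the action affects the next stochastic state: $cH/\sqrt n$.*

Parts (a) and (b) match Theorem 1. Part (c) is the usual two-armed bandit argument, and shows that the restriction to exogenous inputs cannot be dropped.

## 5 Conclusions

For queueing networks with exogenous inputs, full augmentation is minimax optimal in the horizon and the sample size, up to one logarithm. It finds a near-optimal policy with polynomially fewer samples than are needed to estimate the optimal cost.

The guarantees are statistical, and solving (2) may still take time exponential in $d$. We have not optimized the dependence on $d$, $\tau$ and $k$, and we prove no lower bound for the average cost. It also remains open whether the term $H^{3/4}/\sqrt n$ is necessary in time-invariant systems.

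---

# Supplementary Material

## A Proof of Theorem 1

**Notations:** The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_t$ is expectation given the history through the action in slot $t$. Let $\mathrm{TV}(P,Q)\le\eta(P,Q)$ be the largest total variation distance between corresponding rows. For a matrix $\Delta$, write $(\Delta f)(s)=\sum_u\Delta(u|s)f(u)$. Define
$$\sigma_t(s,\lambda)=\min_{v\in K_t(s)}\lambda\cdot v,$$
which is 1-Lipschitz in $\lambda$.

We use two elementary facts. First, the laws of $t$ transitions under $P$ and $Q$ have Hellinger distance at most $\sqrt t\,\eta(P,Q)$, because their affinity is at least $(1-\eta(P,Q)^2/2)^t$.

Second, if $P$ is $\tau$-mixing and $\mathrm{TV}(P,Q)\le1/(4\tau)$, then $Q$ is $2\tau$-mixing. Indeed, attaching maximal couplings to $(U,U')$ raises $\mathbb E\omega$ by at most $1/2$, so $2\omega$ works for $Q$.

### Auxiliary Lemmas

The first lemma is a second-order form of the simulation lemma.

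**Lemma A.1.** *Let $Q$ be $\tau$-mixing and $D=2\sqrt d\,\tau$. There is a linear functional $G_Q$ such that, for all kernels $P,P'$,*
$$
|G_Q(P-P')|\le DH\,\mathrm{TV}(P,P'),\qquad J_P(\pi_Q)\le J_Q^*+DH\,\mathrm{TV}(P,Q),
$$
$$
J_P(\pi_Q)\le J_Q^*+G_Q(P-Q)+2DH^{3/2}\eta(P,Q)^2.
$$

*Proof.* Value iteration shows that $V_t(s,\cdot)$ is nondecreasing and 1-Lipschitz in $\ell_1$. It also preserves the bound $|V_t(s,x)-V_t(s',x)|\le2\sqrt d\,\omega(s,s')$. For $s\ne s'$, two increments differ by at most $2\sqrt d$ in $\ell_1$, and the coupled next states contribute at most $2\sqrt d(\omega(s,s')-1)$. Thus $V_t(\cdot,x)$ has oscillation at most $D$.

Along a trajectory of $\pi_Q$, put
$$e_t(\Delta)=(\Delta V_{t+1})(S_t,X_{t+1}),\qquad G_Q(\Delta)=\mathbb E_Q\sum_t\gamma^{t+1}e_t(\Delta).$$
Then $|e_t(P-P')|\le D\,\mathrm{TV}(P,P')$. Telescoping (2) under $P$ gives
$$
J_P(\pi_Q)-J_Q^*=\mathbb E_P\sum_t\gamma^{t+1}e_t(P-Q).
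$$
This proves the first two claims. Since $e_t$ depends only on $S_0,\dots,S_t$, replacing $\mathbb E_P$ by $\mathbb E_Q$ changes the mean of $e_t(P-Q)$ by at most $2D\sqrt t\,\eta(P,Q)^2$. Finally, $\sum_t\gamma^t\sqrt t\le H^{3/2}$. ∎

The next lemma constructs the dual process.

**Lemma A.2.** *Assume time sharing, and let $(S_t,X_t,v_t)$ follow $\pi_Q$ under $Q$. There are $\lambda_t\in[0,1]^d$, each a function of $S_0,\dots,S_t$, with the following properties. Write $L=\sum_t\gamma^t\mathbb E\|\lambda_t\|_1\le dH$.*

*(a) $\lambda_t\cdot v_t=\sigma_t(S_t,\lambda_t)$.*

*(b) $\sum_t\gamma^t(\mathbb E\|\lambda_{t+1}-\lambda_t\|^2)^{1/2}\le2\sqrt L$.*

*(c) Let $v'_t$ be bounded and adapted to a filtration in which $S_t$ is a $Q$-chain. If $X'_0=x_0$ and $X'_{t+1}=(X'_t+v'_t)^+$, then*
$$
(1-\gamma)\mathbb E\sum_t\gamma^tR_t(X'_t)-J_Q^*\ge\mathbb E\sum_t\gamma^{t+1}\lambda_t\cdot(v'_t-v_t).
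$$

*Proof.* Let $M_t(s,x)=\min_{v\in K_t(s)}W_t(s,x+v)$. By value iteration, $V_t$, $W_t$ and $M_t$ are convex in the queue variable, with subgradients in $[0,1]^d$. We choose $\lambda_t\in\partial M_t(S_t,X_t)$ recursively, starting from any $\lambda_0$.

Put $Y_t=X_t+v_t$. For all $y$ and $v\in K_t(S_t)$,
$$
W_t(S_t,y)\ge M_t(S_t,y-v)\ge W_t(S_t,Y_t)+\lambda_t\cdot(y-v-X_t).
$$
Taking $y=Y_t$ proves (a). Taking $v=v_t$ shows that $\lambda_t\in\partial W_t(S_t,Y_t)$.

Now $W_t(S_t,y)=F(y^+)$, where $F=(1-\gamma)R_{t+1}+\gamma\sum_uQ(u|S_t)M_{t+1}(u,\cdot)$. For a finite, convex, coordinatewise nondecreasing $F$, every subgradient of $y\mapsto F(y^+)$ has coordinates $\alpha_i\xi(i)$, where $\xi\in\partial F(y^+)$ and $\alpha_i$ is a subgradient of $(\cdot)^+$ at $y(i)$ (Hiriart-Urruty and Lemaréchal, 2001, Theorem D.4.3.1). Hence some $\xi\in\partial F(X_{t+1})$ satisfies
$$
\lambda_t\le\xi,\qquad\lambda_t\cdot(y-Y_t)\le\xi\cdot(y^+-X_{t+1})\quad\text{for all }y. \tag{5}
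$$
By the sum rule, $\xi=(1-\gamma)g+\gamma\sum_uQ(u|S_t)\lambda^u$ with $g\in\partial R_{t+1}(X_{t+1})$ and $\lambda^u\in\partial M_{t+1}(u,X_{t+1})$. Set $\lambda_{t+1}=\lambda^{S_{t+1}}$.

For (b), the first part of (5) gives $\mathbb E_t\lambda_{t+1}\ge\lambda_t-\mathbf 1/H$. With $a_t=\mathbb E\|\lambda_t\|^2\le\mathbb E\|\lambda_t\|_1$, it follows that
$$
\mathbb E\|\lambda_{t+1}-\lambda_t\|^2\le a_{t+1}-a_t+2\mathbb E\|\lambda_t\|_1/H.
$$
Summing with weights $\gamma^t$ gives at most $4L/H$. The Cauchy–Schwarz inequality proves (b).

For (c), put $N_t=\lambda_t\cdot(X'_t-X_t)$, so that $N_0=0$. The second part of (5) at $y=X'_t+v'_t$ gives
$$
N_t+\lambda_t\cdot(v'_t-v_t)\le(1-\gamma)\big(R_{t+1}(X'_{t+1})-R_{t+1}(X_{t+1})\big)+\gamma\mathbb E_tN_{t+1}.
$$
Multiply by $\gamma^{t+1}$, take expectations and sum. The terms in $N_t$ telescope because $|N_t|=\mathcal O(t)$. ∎

We can now prove approximate convexity.

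**Lemma A.3.** *Assume time sharing, and let $Q$ be $\tau$-mixing. There is a linear functional $\Gamma_Q$, with $|\Gamma_Q(P-P')|\le2\tau L\,\mathrm{TV}(P,P')$, such that every kernel $P$ satisfies*
$$
J_P^*\ge J_Q^*+\Gamma_Q(P-Q)-16\tau^{5/2}\big(\sqrt L\,\eta+\sqrt d\,H\eta^2\big),\qquad\eta=\eta(P,Q).
$$
*If $P$ and $Q$ both describe i.i.d. inputs, the term in $\eta^2$ can be omitted.*

*Proof.* **Step 1: a coupling.** We couple a $Q$-chain $S_t$ and a $P$-chain $S'_t$, both started at $s_0$. Given $(S_t,S'_t)=(s,s')$, draw $(U,U')$ from the mixing coupling of $Q(\cdot|s)$ and $Q(\cdot|s')$, with $U=U'$ if $s=s'$. Set $S_{t+1}=U$. With probability
$$\beta(U')=\big(1-P(U'|s')/Q(U'|s')\big)^+,$$
draw $S'_{t+1}$ from the normalized positive part of $(P-Q)(\cdot|s')$. Otherwise set $S'_{t+1}=U'$. Each chain has its own kernel in the joint filtration. Since $(1-x)^+\le2|1-\sqrt x|$, we have $\|\beta(U')\|_{L^2}\le2\eta$.

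Define
$$p_t=\mathbb E\big[\sqrt{\omega(S_t,S'_t)}\,\big|\,S_0,\dots,S_t\big].$$
Since $\omega\ge1$ off the diagonal, $p_t$ bounds the conditional probability that $S_t\ne S'_t$. Given $(s,s')$ and $U$, the mean of $\sqrt{\omega(S_{t+1},S'_{t+1})}$ is at most $\mathbb E[\sqrt{\omega(U,U')}+\sqrt\tau\beta(U')\mid U]$. As a function of $U$, this has $L^2$ norm at most
$$\sqrt{(1-1/\tau)\,\omega(s,s')}+2\sqrt\tau\,\eta.$$
Given $S_0,\dots,S_t$, the variables $S_{t+1}$ and $S'_t$ are independent. Averaging over $S'_t$ and applying Minkowski's inequality therefore gives
$$\|p_{t+1}\|_{L^2}\le\Big(1-\frac1{2\tau}\Big)\|p_t\|_{L^2}+2\sqrt\tau\,\eta.$$
As $p_0=0$, we obtain
$$
\|p_t\|_{L^2}\le4\tau^{3/2}\eta. \tag{6}
$$

**Step 2: a Poisson equation.** Run $\pi_P$ on the chain $S'$. Lemma A.2(a) and (c) give
$$
J_P^*-J_Q^*\ge\mathbb E\sum_t\gamma^{t+1}\big[\sigma_t(S'_t,\lambda_t)-\sigma_t(S_t,\lambda_t)\big]. \tag{7}
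$$
For fixed $\lambda$, let $\psi_t(\cdot,\lambda)=\sum_{j\ge0}\gamma^jQ^j\sigma_{t+j}(\cdot,\lambda)$, so that $\sigma_t=\psi_t-\gamma Q\psi_{t+1}$. Two coupled $Q$-chains meet in expected time at most $\tau$. Hence
$$
\operatorname{osc}\big(\psi_t(\cdot,\lambda)-\psi_t(\cdot,\lambda')\big)\le2\tau\|\lambda-\lambda'\|,\qquad\psi_t(\cdot,0)=0. \tag{8}
$$
Put $\Psi_t(\lambda)=\psi_t(S'_t,\lambda)-\psi_t(S_t,\lambda)$ and $\Delta=P-Q$. The bracket in (7) equals
$$\Psi_t(\lambda_t)-\gamma\mathbb E_t\Psi_{t+1}(\lambda_t)+\gamma(\Delta\psi_{t+1})(S'_t,\lambda_t).$$
Since $\Psi_0=0$, the right side of (7) is
$$
\mathbb E\sum_t\gamma^{t+2}\big[\Psi_{t+1}(\lambda_{t+1})-\Psi_{t+1}(\lambda_t)\big]+\mathbb E\sum_t\gamma^{t+2}(\Delta\psi_{t+1})(S'_t,\lambda_t). \tag{9}
$$

**Step 3: the error terms.** The dual process depends only on the chain $S$. By (8), (6) and Lemma A.2(b), the first sum in (9) has absolute value at most
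$$
2\tau\sum_t\gamma^t\,\mathbb E\big[\|\lambda_{t+1}-\lambda_t\|\,p_{t+1}\big]\le16\tau^{5/2}\sqrt L\,\eta.
$$
Define $\Gamma_Q(\Delta)$ as the second sum with $S_t$ in place of $S'_t$. It is linear in $\Delta$, does not depend on the coupling, and has the stated bound by (8). The replacement costs at most $H\cdot4\tau\sqrt d\,\eta\cdot4\tau^{3/2}\eta$. It costs nothing when all rows of $\Delta$ are equal. ∎

The next lemma removes time sharing. Let $\bar J_Q^*$ be the optimal cost when each $K_t(s)$ is replaced by its convex hull.

**Lemma A.4.** *For every $Q$, we have $\bar J_Q^*\le J_Q^*\le\bar J_Q^*+64d\log(2dH)+6$.*

*Proof.* The first inequality is clear. For the second, simulate the optimal time-sharing policy on virtual queues. Condition on the input sequence, which fixes its increments $\bar v_t$. By Carathéodory's theorem, $\bar v_t=\sum_j\alpha_jv^j$ with at most $d+1$ points $v^j\in K_t(S_t)$. Put $u^j=(v^j-\bar v_t)/2$ and $B=16\log(2dH)$.

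Let $z_t$ be the sum of the vectors $u^j$ chosen before slot $t$. Declare failure if $\|z_t\|_\infty>B$ or some $|z_t\cdot u^j|>B$, and act arbitrarily afterwards. Otherwise play $v^j$ with probability $\alpha_j(1-z_t\cdot u^j/B)$. These numbers lie in $[0,2\alpha_j]$ and sum to one.

We claim that for $\|\theta\|\le1$,
$$
\mathbb E\big[e^{\theta\cdot z_t};\ \text{no failure before }t\big]\le e^{2B\|\theta\|^2}.
$$
Let $\Sigma=\sum_j\alpha_ju^j(u^j)^\top\preceq I$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the chosen vector $u$ satisfies
$$\mathbb E[e^{\theta\cdot u}\mid z_t]\le\exp\big(-\theta^\top\Sigma z_t/B+2\theta^\top\Sigma\theta\big).$$
The claim follows by induction, applied at $\theta'=(I-\Sigma/B)\theta$, because $\|\theta'\|^2\le\|\theta\|^2-\theta^\top\Sigma\theta/B$.

Taking $\theta=\pm u^j/4$ and $\theta=\pm e_i/4$, the probability of a first failure in any given slot is at most $6de^{-B/8}$. Until failure, the real and virtual increments have sums within $4B$ in each coordinate over every time interval. By Lindley's formula for (1), the queues are then within $4B$ in each coordinate. They are always within $2\sqrt d\,t$ in $\ell_1$. The extra cost is therefore at most
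$$
4dB+(1-\gamma)\sum_t\gamma^t\cdot2\sqrt d\,t\cdot6d(t+1)e^{-B/8}\le4dB+6.\qquad∎
$$

The line through $P$ and $Q$ may leave the probability simplex. The last lemma replaces it with a nearby line that can be extended.

**Lemma A.5.** *Let $\eta=\eta(P,Q)$ and $r\ge1$. There is a matrix $\Delta$, constructed row by row, such that $Q_\theta=Q+\theta\Delta$ is a kernel for $|\theta|\le r$. On this interval,*
$$
\eta(Q_\theta,Q_{\theta'})\le3|\theta-\theta'|\eta,\qquad\max_s\chi^2\big(Q_\theta(\cdot|s)\,\|\,Q(\cdot|s)\big)\le9\theta^2\eta^2,
$$
*and $\mathrm{TV}(P,Q_1)\le18r\eta^2$.*

*Proof.* Fix a row. Call $u$ good if $Q(u)>0$ and $|P(u)-Q(u)|\le Q(u)/(4r)$. Let $\ell_0=P/Q-1$ at good points and $\ell_0=0$ elsewhere. Put $\ell=\ell_0-\mathbb E_Q\ell_0$ and $\Delta(u)=Q(u)\ell(u)$. Then $|\ell|\le1/(2r)$, so $Q_\theta\ge Q/2$. Also,
$$\mathbb E_Q\ell^2\le\sum_{\text{good}}(\sqrt P-\sqrt Q)^2\big(1+\sqrt{P/Q}\big)^2\le9\eta^2.$$
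The first two bounds follow.

At the other points, $(\sqrt P+\sqrt Q)^2\le2|P-Q|+4Q\le18r|P-Q|$. Thus $|P-Q|\le18r(\sqrt P-\sqrt Q)^2$ there, and the sum of $|P-Q|$ over these points is at most $18r\eta^2$. The same sum bounds $|\mathbb E_Q\ell_0|$. Hence $\|P-Q_1\|_1\le36r\eta^2$. ∎

### A.1 Proof of Theorem 1

Under any two policies, the queues at time $t$ are within $2\sqrt d\,t$ in $\ell_1$. The gap is therefore at most $2\sqrt dH$, which suffices when $\eta>1/(16\tau)$. The case $\eta=0$ is trivial.

Otherwise, fix $1\le r\le1/(16\tau\eta)$ and apply Lemma A.5. Each $Q_\theta$ is $2\tau$-mixing, since $\mathrm{TV}(P,Q_\theta)\le4r\eta$. For a large absolute constant $C_0$, put
$$
f(\theta)=J^*_{Q_\theta},\qquad a=C_0\sqrt d\,\tau^{5/2}\sqrt H\eta,\qquad b=C_0\sqrt d\,\tau^{5/2}H^{3/2}\eta^2.
$$
Let $\kappa=0$ under time sharing, and $\kappa=64d\log(2dH)+6$ otherwise. Lemma A.3 for the convexified system and Lemma A.4 give a number $\Gamma$ with
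$$
f(\theta)\ge f(0)+\theta\Gamma-a|\theta|-b\theta^2-\kappa. \tag{10}
$$
With $G_{\theta'}=G_{Q_{\theta'}}(\Delta)$, Lemma A.1 gives
$$
f(\theta)\le f(\theta')+(\theta-\theta')G_{\theta'}+b(\theta-\theta')^2. \tag{11}
$$
Comparing these at $\theta=-r$ and $\theta'=0$ yields
$$G_0\le\Gamma+a+2br+\kappa/r.$$
Next take $\theta'=1$ in (11), and average the cases $\theta=0$ and $\theta=r$ with weights $1-1/r$ and $1/r$. The linear terms cancel. Using (10) at $\theta=r$,
$$
f(1)\ge(1-1/r)f(0)+f(r)/r-br\ge f(0)+\Gamma-a-2br-\kappa/r.
$$
Finally, $\mathrm{TV}(P,Q_1)\le18r\eta^2$. Lemma A.1 at $Q$ gives $J_P(\pi_Q)\le f(0)+G_0+2br$. The same lemma at $P$ gives $f(1)\le J_P^*+br$. Altogether,
$$
J_P(\pi_Q)-J_P^*\le2a+7br+2\kappa/r.
$$
Taking $r=1$ proves (4). Taking $r=\max\{1,(16\tau\eta H^{3/4})^{-1}\}$ proves (3). The statement about Algorithm 1 follows from Jensen's inequality. ∎

## B Proof of Theorem 2

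The new difficulty is that an optimal policy has no known mixing time. We use approximate convexity to control the one additive functional that matters.

**Notations:** Constants in this section depend only on $d$. We may assume $\eta>0$. Call a distribution $P'$ *close* if $\mathrm{TV}(P',Q)\le c_1\delta$, where $c_1$ is a small constant. We take the constant $c$ of the theorem much smaller than $c_1$. Then $P$ is close, and $v^\circ$ gives every close distribution slack $\delta/2$. The subscript in $\mathbb E_x$ means that $X_0=x$ and $S_0$ has not yet been drawn.

### Auxiliary Lemmas

For a close $P'$, let $U_\gamma(x)=\inf_\pi\mathbb E_x\sum_t\gamma^t\|X_t\|_1$. This function is convex and nondecreasing.

**Lemma B.1.** *Suppose $0\le\Phi(x)\le C(\|x\|^2/\delta+\delta^{-3})$, and $\Phi$ has drift at most $-2\|x\|_1+C/\delta$ under $P'$ and some stationary policy. Then $0\le U_\gamma(x)-U_\gamma(0)\le\Phi(x)+C'\delta^{-3}$.*

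*Proof.* Run that policy until the queues enter $\{y\ge0:\|y\|_1\le C/\delta\}$. The expected cost until then is at most $\Phi(x)$. If $y$ maximizes $U_\gamma$ on this set, then $U_\gamma(x)\le\Phi(x)+U_\gamma(y)$ for all $x$. By convexity,
$$U_\gamma(y)-U_\gamma(0)\le U_\gamma(2y)-U_\gamma(y)\le\Phi(2y).\qquad∎$$

Under $v^\circ$, the function $\Phi=2\|x\|^2/\delta$ has drift at most $-2\|x\|_1+2/\delta$. Hence the lemma applies, and $(1-\gamma)U_\gamma(0)\le1/\delta$. The convex functions $y\mapsto U_\gamma(y^+)-U_\gamma(0)$ are thus locally bounded on $\mathbb R^d$, uniformly in $\gamma$. Along a subsequence $\gamma\uparrow1$, they converge locally uniformly to a convex function $h_{P'}$, and $(1-\gamma)U_\gamma(0)$ converges to some $\rho_{P'}\le1/\delta$. The limits satisfy
$$
\rho_{P'}+h_{P'}(x)=\|x\|_1+\sum_sP'(s)\min_{v\in K(s)}h_{P'}(x+v),\qquad x\ge0, \tag{12}
$$
with $0\le h_{P'}(y)\le C(\|y\|^2/\delta+\delta^{-3})$.

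The greedy policy has average cost at most $\rho_{P'}$, because $h_{P'}\ge0$. No policy does better, because the upper Cesàro limit of a nonnegative sequence dominates its upper Abel limit. So $\rho_{P'}$ is the optimal average cost and does not depend on the subsequence.

Write $h=h_Q$ and $z(x)=\sqrt{1+\delta^3h(x)}$.

**Lemma B.2.** *For $x\ge0$ and $\|e\|\le1$,*
$$|h(x+e)-h(x)|\le Cz(x)/\delta^2. \tag{13}$$
*Under $\pi_Q$ and any close $P'$,*
$$
\mathbb E_xz(X_t)^4\le Cz(x)^4,\qquad\limsup_t\mathbb E_xz(X_t)^4\le C, \tag{14}
$$
$$
\mathbb E_x\sum_{t<T}\|X_t\|_1\ge T\rho_{P'}-Cz(x)^2/\delta^3. \tag{15}
$$

*Proof.* Convexity and the quadratic bound give $|h(y')-h(y)|\le C(\|y\|/\delta+\delta^{-2})$ whenever $\|y'-y\|\le1$.

Run $\pi_Q$ under $Q$ from $x$, until the first time $\zeta$ at which $\|X_t\|_1\le2z(x)/\delta$. Before $\zeta$, the drift of $h$ is at most $-z(x)/\delta$, so $\mathbb E\zeta\le z(x)/\delta^2$. Apply the same increments to a second system started at $(x+e)^+$. Its state $X'_t$ stays within distance one of $X_t$. By (12),
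$$
h(x+e)-h(x)\le\sqrt d\,\mathbb E\zeta+\mathbb E[h(X'_\zeta)-h(X_\zeta)]\le Cz(x)/\delta^2.
$$
Optional stopping is valid because the stopped differences are bounded by $C((\|x\|+\zeta)/\delta+\delta^{-2})$, which is integrable. Convexity gives $h(x)-h(x+e)\le h(x-e)-h(x)$, and (13) follows.

Note that $z(x)\le C(1+\delta\|x\|_1)$. By (12) and (13), for small $c_1$ the drift of $h$ under $P'$ is at most
$$
1/\delta-\|x\|_1+Cc_1z(x)/\delta\le-\|x\|_1/2+C/\delta. \tag{16}
$$
By concavity of the square root, $z$ has drift at most $\delta^2(C/z-c')$ for some $c'>0$. Its increments are at most $C\delta$ in absolute value. For small constants $\alpha,c''>0$, a second-order expansion then gives
$$
\mathbb E\big[e^{\alpha z(X_{t+1})}\,\big|\,X_t\big]\le(1-c''\delta^2)e^{\alpha z(X_t)}+C\delta^2.
$$
Hence $\mathbb E_xe^{\alpha z(X_t)}\le(1-c''\delta^2)^te^{\alpha z(x)}+C$, which implies (14).

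By (16), Lemma B.1 applies with $\Phi=4h$. Thus $h_{P'}\le Cz^2/\delta^3$. Telescoping (12) for $P'$ bounds the left side of (15) below by $T\rho_{P'}-\mathbb E_xh_{P'}(X_T)$. Now use (14). ∎

**Lemma B.3.** *There is a linear functional $\Gamma$, with $|\Gamma(P'-P'')|\le C\,\mathrm{TV}(P',P'')/\delta^2$, such that every close $P'$ satisfies*
$$\rho_{P'}\ge\rho_Q+\Gamma(P'-Q)-C\eta(P',Q)/\delta.$$

*Proof.* Consider the discounted problem from $x_0=0$. Apply Lemma A.2(c) with $v'_t=v^\circ(S_t)+\frac\delta4\mathbf 1$. These increments still have slack $\delta/4$, so the quadratic drift argument bounds their cost by $C/\delta$. By Lemma A.2(a), the right side of (c) is at least $\gamma\delta L/4$. Therefore $L\le C/\delta^2$, uniformly in $\gamma$. Apply the i.i.d. case of Lemma A.3, and let $\gamma\uparrow1$ along a subsequence on which $\Gamma_Q$ converges. ∎

### B.1 Proof of Theorem 2

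Apply Lemma A.5 with $r=c_1\delta/(3\eta)$. Every $Q_\theta$ is close, and $\mathrm{TV}(P,Q_1)\le\delta\eta$. All trajectories below follow $\pi_Q$. Define
$$
\phi(x)=\sum_s\Delta(s)\min_{v\in K(s)}h(x+v)-\Gamma(\Delta),\qquad A_T=\sum_{t<T}\phi(X_t).
$$
By (13), $|\phi|\le C\eta z/\delta^2$. Under $Q_\theta$, the drift of $h$ is exactly $\rho_Q-\|x\|_1+\theta(\phi(x)+\Gamma(\Delta))$. Telescoping, and then applying (15) and Lemma B.3, gives
$$
\theta\,\mathbb E_x^{Q_\theta}A_T\ge-Cz(x)^2/\delta^3-CT|\theta|\eta/\delta,\qquad|\theta|\le r. \tag{17}
$$

Let $T_j=2^j\lceil\delta^{-2}\rceil$ and $b_j=\eta\delta^{-3}\sqrt{T_j}$. Let $\bar j$ be the largest index with $T_{\bar j}\le\min\{c_2\eta^{-2},2\delta^{-4}\}$, where $c_2$ is chosen below. This index exists when $c$ is small, and $\bar j+1\le C\log(2/\delta)$. Let $M\ge1$ be the least number such that
$$
(\mathbb E_xA_{T_j}^2)^{1/2}\le Mb_jz(x)^2
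$$
for all $x$ and $j\le\bar j$, under both $P$ and $Q$. It is finite by (14).

**Step 1: second moments control means.** In (17), take $T=T_j$ and $\theta=\pm c_1/(3\eta\sqrt{MT_j})$, which lies in $[-r,r]$. The $\chi^2$ divergence of $T_j$ samples of $Q_\theta$ from $T_j$ samples of $Q$ is at most $e^{9\theta^2\eta^2T_j}-1\le C/M$. By Cauchy–Schwarz, passing from $Q_\theta$ to $Q$ changes the mean of $A_{T_j}$ by at most $C\sqrt Mb_jz(x)^2$. Using both signs of $\theta$, and $T_j\eta/\delta\le2b_j$, we get
$$|\mathbb E_x^QA_{T_j}|\le C\sqrt M\,b_jz(x)^2.$$
Passing from $Q$ to $P$ changes a mean by at most the Hellinger distance times the sum of the two $L^2$ norms. So under either law, $g_j(x)=\mathbb E_xA_{T_j}$ satisfies
$$
|g_j(x)|\le\epsilon_jb_jz(x)^2,\qquad\epsilon_j=C\sqrt M+2M\eta\sqrt{T_j}. \tag{18}
$$

**Step 2: means control second moments.** Fix either law and $l\le\bar j$. For $j\le l$, put $B_j=\sum_{i<T_l/T_j}g_j(X_{iT_j})$. The difference $A_{T_l}-B_0$ is a sum of $T_l/T_0$ martingale differences, each of $L^2$ norm at most $CT_0\eta z(x)/\delta^2\le Cb_0z(x)^2$. For $j<l$,
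$$
B_j-B_{j+1}=\sum_{i<T_l/T_{j+1}}\Big(g_j(X_{(2i+1)T_j})-\mathbb E\big[g_j(X_{(2i+1)T_j})\,\big|\,X_{2iT_j}\big]\Big).
$$
These terms are also martingale differences. By (18) and (14), each has norm at most $C\epsilon_jb_jz(x)^2$. Finally, $B_l=g_l(x)$. Orthogonality within each sum gives
$$
M\le C+C\sum_{j\le\bar j}\epsilon_j\le C(\bar j+1)\sqrt M+C\sqrt{c_2}\,M.
$$
The constants here do not depend on $c_2$. Choosing $c_2$ small yields $M\le C\log^2(2/\delta)$.

**Step 3: the average cost.** By (13) and $\mathrm{TV}(P,Q_1)\le\delta\eta$, the drift of $h$ under $P$ is at most
$$\rho_Q-\|x\|_1+\Gamma(\Delta)+\phi(x)+C\eta z(x)/\delta.$$
Sum over blocks of length $T_{\bar j}$, and use $h\ge0$ and (14). The average cost is at most
$$\rho_Q+\Gamma(\Delta)+CMb_{\bar j}/T_{\bar j}+C\eta/\delta.$$
Lemma B.3 gives $\rho_Q+\Gamma(\Delta)\le\rho_P+C\eta/\delta$. The choice of $\bar j$ gives $b_{\bar j}/T_{\bar j}\le C(\eta^2/\delta^3+\eta/\delta)$. This proves the first claim.

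**Step 4: finite schedule sets.** Run the time-sharing policy on virtual queues, and keep a deficit for each pair $(s,v)$, initially zero. In state $s$, add the time-sharing weights to the deficits, play a schedule with the largest deficit, and subtract one from that deficit. For each $s$, the deficits stay above $-1$ and sum to zero. The real and virtual cumulative increments thus differ by at most $2|\mathcal S|A$ in norm. By Lindley's formula, the backlogs differ by at most $4d|\mathcal S|A$. Since time sharing can only lower the optimal cost, the second claim follows. ∎

## C Proof of Theorem 3

**Notations:** Let $N=\lceil\sqrt H\rceil$, and let $c_0$ be a small absolute constant. The inputs are i.i.d. on $\{+,-,\star\}$ with probabilities
$$a=\tfrac{1-q}2+\theta,\qquad b=\tfrac{1-q}2-\theta,\qquad q,$$
where $0\le q\le c_0/N$ and $|\theta|\le c_0/N$. For $p\in[0,1]$, set
$$
K(+)=\{(1,0)\},\qquad K(-)=\{(-1,0)\},\qquad K(\star)=\{(1,0),(0,p)\}.
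$$
This is a two-user downlink. In state $+$, user 1 receives a packet and both channels are off. In state $-$, only user 1 can be served. In state $\star$, the users receive $1$ and $p$ units of work, and either amount can be served.

With time sharing, the optimal cost before the input is drawn is $F_\theta(x(1))+x(2)$, where
$$
F_\theta(x)=(1-\gamma)x+\gamma\Big[aF_\theta(x+1)+bF_\theta((x-1)^+)+q\min_{\alpha\in[0,1]}\big(F_\theta(x+\alpha)+(1-\alpha)p\big)\Big].
$$
By value iteration, $F_\theta$ is convex and linear between integers. At integer $x$, the minimum is attained at $\alpha\in\{0,1\}$. Time sharing therefore does not change the optimum from integer states.

Put $D_\theta(i)=F_\theta(i+1)-F_\theta(i)$ and $D_\theta(-1)=0$. Writing med for the median, we have
$$
D_\theta(i)=1-\gamma+\gamma\big[aD_\theta(i+1)+bD_\theta(i-1)+q\operatorname{med}\big(D_\theta(i),p,D_\theta(i+1)\big)\big]. \tag{19}
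$$

### Auxiliary Lemma

**Lemma C.1.** *For small $c_0$ and large $N$, we have $0<D_\theta(i)<1$ and $0<D_\theta(i)-D_\theta(i-1)\le C/N$ for all $i\ge0$. If $p<1$ and $\theta>\theta'$, then*
$$D_\theta(i)-D_{\theta'}(i)\ge cN(\theta-\theta')\qquad\text{for }N\le i\le2N.$$

*Proof.* The median in (19) is a convex combination of $D_\theta(i)$ and $D_\theta(i+1)$. Hence $1-D_\theta(i)=\mathbb E_i\gamma^{T_{-1}}$, where $T_j$ is the hitting time of $j$ for a lazy walk with down probability $b$ and up probabilities in $[a,a+q]$. Thus
$$1-D_\theta(i)=\prod_{j=0}^i\beta_j,\qquad\beta_j=\mathbb E_j\gamma^{T_{j-1}}.$$
By coupling, $\beta_j$ lies between its values for the constant up probabilities $a'\in\{a,a+q\}$. For those walks, $y=1-\beta_j$ solves
$$a'y^2+(b-a')y=(1-y)/(H-1).$$
Since $|b-a'|\le3c_0/N$, we get $1-\beta_j\asymp1/N$. This proves the first claims. It also shows that $D_\theta(i)\to1$, and that $D_\theta(i)-D_\theta(i-1)\ge c/N$ for $0\le i\le3N$.

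Let $u=D_\theta-D_{\theta'}$. Subtracting two copies of (19) gives
$$
u(i)=\gamma(\theta-\theta')\big[D_{\theta'}(i+1)-D_{\theta'}(i-1)\big]+\gamma\big[au(i+1)+bu(i-1)+q\alpha_iu(i)+q\alpha'_iu(i+1)\big].
$$
The coefficients come from integrating the gradient of the median along a segment. They satisfy $\alpha_i,\alpha'_i\ge0$ and $\alpha_i+\alpha'_i\le1$, so $\|u\|_\infty\le H(\theta-\theta')$. When $\theta$ is close enough to $\theta'$, we have $\alpha_i+\alpha'_i=1$ except at the at most two sites with $D_{\theta'}(i)\le p\le D_{\theta'}(i+1)$.

Thus $u(i)$ is the expected discounted sum of a positive source term along a lazy walk $Y_t$ started at $i$. The walk has drift at most $3c_0/N$ in absolute value. It is killed at $-1$, and with probability at most $q$ on each visit to an exceptional site.

Consider its first $\lfloor N^2/100\rfloor$ steps, ignoring the killing. By Kolmogorov's inequality, it stays in $[N/2,5N/2]$ with probability at least $3/4$. The function $|Y_t-j|$ has drift at least $1/2$ at $j$ and at least $-3c_0/N$ elsewhere. So the expected number of visits to any site $j$ is at most $CN$. Killing at the exceptional sites then has probability at most $2Cc_0\le1/4$.

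With probability at least $1/2$, the walk therefore collects at least $c(\theta-\theta')/N$ in each of these steps. Hence $u(i)\ge cN(\theta-\theta')$ for $\theta$ close to $\theta'$. The continuous function $\theta\mapsto D_\theta(i)$ thus has lower right derivative at least $cN$ everywhere, which proves the last claim. ∎

### C.1 Proof of Theorem 3

In all three parts, the two kernels have $\theta=\pm\varepsilon$, where $\varepsilon=c_1/\sqrt n$ and $c_1$ is small compared with $c_0$.

**Part (a).** It suffices to treat time sharing, since it enlarges the policy class without changing the optimum. Start with empty queues in state $-$, and take $q=c_0/N$. By (19), $D_0(N)$ is continuous in $p$, so we can choose $p\in(0,1)$ with $D_0(N)=p$.

Let $w=1+\lfloor c'N^2\varepsilon\rfloor\le N$ for a small constant $c'$, and let $I=[N,N+w]$. By Lemma C.1, there is $g\asymp N\varepsilon$ such that on $I$ the slopes of $F_\varepsilon$ are at least $p+g$ and those of $F_{-\varepsilon}$ are at most $p-g$.

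The gap under $\theta$ equals $\mathbb E_\theta\sum_t\gamma^{t+1}A_t^\theta$, where $A_t^\theta\ge0$ is the excess of the chosen action over the minimum in the Bellman equation. Suppose $S_t=\star$, queue 1 is at $x$, and the learner moves it to $y\in[x,x+1]$. If $I\cap[x,x+1]=[y_0,y_1]$, convexity gives
$$A_t^\varepsilon\ge g(y-y_0)^+,\qquad A_t^{-\varepsilon}\ge g(y_1-y)^+.$$
Hence $A_t^\varepsilon+A_t^{-\varepsilon}\ge g\,l(x)$, where $l(x)$ is the length of $I\cap[x,x+1]$.

Let $T=N^2$. Consider the likelihood ratios of $\pm\varepsilon$ against $0$, for the data and the inputs before slot $t$. Let $\zeta$ be the first $t\ge1$ at which one of them is below $1/2$. Doob's inequality gives $\mathbb P_0(\zeta\le T)\le C(n+T)\varepsilon^2\le C'c_1^2$. The state $\star$ has probability $q$ under all three laws. So the two gaps sum to at least
$$
c\,q\,g\;\mathbb E_0\sum_{1\le t<T\wedge\zeta}l(X_t(1)). \tag{20}
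$$

To bound this occupation time, put $\chi(x)=\sum_{i\ge0}|I\cap(-\infty,x-i]|$. This nondecreasing function vanishes for $x\le N$, is at least $wN$ for $x\ge3N$, and satisfies
$$
\chi(x+1)-\chi(x)\le w,\qquad\chi(x+1)-2\chi(x)+\chi(x-1)=l(x).
$$
Under $\theta=0$, its drift is at most $l(x)/2+qw$, whatever the action. Queue 1 dominates the unreflected walk of the $\pm$ inputs. By the central limit theorem, $\mathbb P_0(X_T(1)\ge3N)\ge c_2$ for an absolute constant $c_2>0$. For small $c_1$, optional stopping gives
$$
\tfrac12c_2wN\le\tfrac12\,\mathbb E_0\sum_{1\le t<T\wedge\zeta}l(X_t(1))+c_0wN.
$$
Take $c_0\le c_2/4$. Then (20) is at least a constant times
$$gw\asymp N\varepsilon+N^3\varepsilon^2\asymp\sqrt{H/n}+H^{3/2}/n.$$

**Part (b).** Take $q=0$, so that $F_\theta$ is the cost of an uncontrolled queue and does not depend on $p$. Let $w=\lfloor c'\sqrt N\rfloor$ and $p=(F_0(N+w)-F_0(N))/w$. Start four queues at $(N,0,0,0)$ with the following schedules.

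- In slots $0,\dots,w-1$, the choices are $(1,0,1/w,0)$ and $(0,p,0,1/w)$.
- In slot $w$, the choices are $-e_3$ and $-e_4$.
- In later slots, the increment is $\pm e_1$ according to the input.

The cost is zero through slot $w$ and is the total backlog afterwards. Halving the increments and the initial state places this system in our model and halves every gap.

Suppose the first schedule is used $j$ times. With the best choice in slot $w$, the cost is
$$
\gamma^{w+1}\Big[F_\theta(N)+pw+\varphi_\theta(j)+\frac{\min\{j,w-j\}}w\Big],\qquad\varphi_\theta(j)=F_\theta(N+j)-F_\theta(N)-pj.
$$
For small $c'$, the slopes of $\varphi_\theta$ on $[0,w]$ differ by at most $Cw/N\le1/w$. Therefore
$$\varphi_\theta(j)+\frac{\min\{j,w-j\}}w\ge\frac jw\,\varphi_\theta(w),$$
with equality at $j=0$ and $j=w$.

We have $\varphi_0(w)=0$, so Lemma C.1 gives $\pm\varphi_{\pm\varepsilon}(w)\ge cN\varepsilon w$. The gap is thus at least $cN\varepsilon j$ under $\varepsilon$ and at least $cN\varepsilon(w-j)$ under $-\varepsilon$. The choice of $j$ depends on at most $n+w$ inputs, so its two laws are within total variation $1/2$. The two expected gaps sum to at least $cN\varepsilon w/2\asymp H^{3/4}/\sqrt n$.

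**Part (c).** Let $S_t\in\{0,1\}$ and $X_{t+1}=X_t+S_t$. Action $a_t\in\{-1,1\}$ makes $S_{t+1}=1$ with probability $1/2+a_t\theta$. Each action is optimal under exactly one sign of $\theta$, and the wrong action in slot $t$ adds $2\varepsilon\gamma^{t+2}$ to the cost.

For $t\le H$, the two laws of the learner's observations have Kullback–Leibler divergence at most $C(n+H)\varepsilon^2$. By Pinsker's inequality, they are within total variation $1/2$ for small $c_1$. The two probabilities of a wrong action therefore sum to at least $1/2$ in each such slot. Summing over $t\le H$ gives a gap of at least $cH\varepsilon$ under one of the kernels. ∎
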